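# A short proof of the urn characterization of the Enriched Dirichlet Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wade, Mongelluzzo and Petrone (2011) showed that an Enriched Pólya sequence is exchangeable and has the Enriched Dirichlet Process as its de Finetti measure. We give a short proof in the same generality: the sample space is a product of two complete separable metric spaces, and the parameters are finite measures that may have atoms. The proof is one moment computation, applied twice. The first application gives the Blackwell–MacQueen representation of the marginal sequence, and the second gives the theorem. The same computation shows that the prior is well defined. The only facts used about the Dirichlet Process are its existence and the moments of the Dirichlet distribution. Neither de Finetti's theorem nor any posterior distribution is needed.

**Keywords:** Bayesian nonparametrics, Enriched Dirichlet Process, exchangeability, Dirichlet moments, Pólya urns

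## 1 Motivation

A nonparametric prior is often used through its predictive rule, so it is important to know which prior a given rule represents. For the Dirichlet Process (DP) of Ferguson (1973), the link is the urn of Blackwell and MacQueen (1973). For pairs $(X,Y)$, Wade et al. (2011) introduced an enriched scheme in which $X$ is drawn from one Pólya urn and $Y$ from a further urn attached to the value of $X$. Their main result, Theorem 4 of that paper, identifies the corresponding prior as the Enriched Dirichlet Process (EDP), under which the marginal and the conditionals are independent Dirichlet Processes.

Two routes to this result are available. The original proof establishes exchangeability, obtains a mixing measure from de Finetti's theorem, and then recovers the defining properties of the EDP one at a time. Rigon et al. (2020), who treat a Pitman–Yor extension, start instead from the prior and derive its predictive rule. Both routes build on the theory of a single urn. Both also rely on results of Ramamoorthi and Sangalli (2006) to define a prior from uncountably many independent conditionals.

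The aim of this paper is to show that none of this preparation is necessary. Once the values of the $X$'s are fixed, the probability that the $Y$'s fall in prescribed cells of a partition is a product of fractions, and the same product is a moment of independent Dirichlet Processes. This observation allows us to add one level of urns to any sequence sampled from a discrete random probability measure. Adding a level to a *constant* sequence gives the DP, and adding one more gives the EDP.

Section 2 recalls the moment formula, and Section 3 shows the idea on finite spaces. Section 4 states the general result and compares the proofs. Section 5 illustrates the method on three levels of urns. The Appendix contains the complete arguments.

## 2 Preliminaries: Dirichlet Moments

All sample spaces are complete separable metric spaces with their Borel sets. We write $\mathcal P(\mathcal S)$ for the probability measures on $\mathcal S$, with the $\sigma$-algebra generated by the maps $P\mapsto P(C)$. This is also the Borel $\sigma$-algebra of weak convergence.

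A sequence $(Z_n)$ in $\mathcal S$ is *directed by* a law $Q$ on $\mathcal P(\mathcal S)$ if, for all $n$ and all Borel sets $C_1,\dots,C_n$,

$$
Pr(Z_1\in C_1,\dots,Z_n\in C_n)=\int\prod_{i=1}^nP(C_i)\,Q(dP).\tag{1}
$$

The right side is symmetric in the $C_i$. Thus (1) says both that the sequence is exchangeable and that $Q$ is its de Finetti measure.

We use the monotone class theorem in its functional form. Suppose that a vector space of bounded functions contains the constants and is closed under bounded monotone limits. If it contains a class $\mathcal M$ closed under products, then it contains every bounded $\sigma(\mathcal M)$-measurable function. Applied to the integrands in (1), this shows that $Q$ is unique.

Let $\gamma$ be a finite non-null measure on $\mathcal S$. A random probability measure $\mathbf G$ has law $DP(\gamma)$ if $(\mathbf G(C_1),\dots,\mathbf G(C_m))\sim\mathrm{Dir}(\gamma(C_1),\dots,\gamma(C_m))$ for every finite Borel partition $C_1,\dots,C_m$. Such a law exists (Ferguson (1973); Ghosh and Ramamoorthi (2003), Chapter 3).

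Let $B_1,\dots,B_n$ be a list of cells of such a partition, in which $C_j$ occurs $n_j$ times. With $a^{[r]}=a(a+1)\cdots(a+r-1)$, the Dirichlet integral gives

$$
E\prod_{i=1}^n\mathbf G(B_i)=\frac{\prod_{j=1}^m\gamma(C_j)^{[n_j]}}{\gamma(\mathcal S)^{[n]}}
=\prod_{i=1}^n\frac{\gamma(B_i)+\#\{h<i:B_h=B_i\}}{\gamma(\mathcal S)+i-1}.\tag{2}
$$

## 3 Finite case: Enriched Pólya Urn

Suppose for the moment that $\mathcal X$ and $\mathcal Y$ are finite. Let the $X$-urn have initial composition $\alpha$, and let the urn attached to $x$ have initial composition $\mu(\cdot,x)$. The probability of drawing $(x_1,y_1),\dots,(x_n,y_n)$ is

$$
\prod_{i=1}^n\frac{\alpha(x_i)+\#\{h<i:x_h=x_i\}}{\alpha(\mathcal X)+i-1}\ \times\
\prod_{i=1}^n\frac{\mu(y_i,x_i)+\#\{h<i:x_h=x_i,\ y_h=y_i\}}{\mu(\mathcal Y,x_i)+\#\{h<i:x_h=x_i\}}.
$$

Take independent $\mathbf p\sim\mathrm{Dir}(\alpha)$ and $\mathbf G_x\sim\mathrm{Dir}(\mu(\cdot,x))$, $x\in\mathcal X$. By (2), the first product is $E\prod_i\mathbf p(x_i)$ and the second is $E\prod_i\mathbf G_{x_i}(y_i)$. Hence the pairs are directed by the law of the random probability function $\mathbf p(x)\mathbf G_x(y)$. This is the classical moment comparison for Pólya urns, which Wade et al. (2011) use for their Theorem 1.

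A general $\mathcal X$ cannot be reduced to this case by a finite partition, because two points of the same cell use different urns. However, no such reduction is required. The second product is a Dirichlet moment for every fixed list $x_1,\dots,x_n$, whatever space the list comes from. It is therefore enough to partition $\mathcal Y$.

## 4 Enriched Dirichlet Process

From now on, $\mathcal X$ and $\mathcal Y$ are complete separable metric spaces and $\alpha$ is a finite non-null measure on $\mathcal X$. For each $x$, $\mu(\cdot,x)$ is a finite non-null measure on $\mathcal Y$, and $\mu(B,\cdot)$ is measurable for each Borel set $B$. Atoms are allowed in all these measures. Remark 3 covers the limiting case $\mu(\mathcal Y,x)=0$.

Let $\mathbf G=(\mathbf G_x)_{x\in\mathcal X}$ have independent coordinates $\mathbf G_x\sim DP(\mu(\cdot,x))$, and denote its law by $Q^{Y|X}$. For a fixed discrete $p\in\mathcal P(\mathcal X)$, define $p\otimes\mathbf G$ by

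$$
(p\otimes\mathbf G)(A\times B)=\int_A\mathbf G_x(B)\,p(dx)=\sum_{x\in A}p\{x\}\,\mathbf G_x(B).\tag{3}
$$

The sum involves a fixed countable set of coordinates, so $p\otimes\mathbf G$ is a random probability measure on $\mathcal X\times\mathcal Y$. Let $R_p$ be its law.

**Definition 1** (Wade et al. (2011))**.** *The law $EDP(\alpha,\mu)$ is obtained from (3) by drawing the marginal $p$ from $Q^X=DP(\alpha)$, independently of the conditionals:*

$$
EDP(\alpha,\mu)=\int R_p\,Q^X(dp).\tag{4}
$$

For (4) to make sense, $Q^X$ must be concentrated on discrete measures and $p\mapsto R_p$ must be measurable. Both facts will come out of the proof.

**Remark 1.** Wade et al. describe this law as the image of $Q^X\times Q^{Y|X}$ under $(p,g)\mapsto p\otimes g$. Formula (4) specifies that the integral over $g$ is taken first, which is also how they compute in the proof of their Lemma 1. By Fubini's theorem the two descriptions agree whenever the map is jointly measurable, but (4) does not require this.

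### 4.1 Enriched Pólya Sequence

Write $\mathcal F_n=\sigma(X_1,Y_1,\dots,X_n,Y_n)$, with $\mathcal F_0$ trivial.

**Definition 2** (Wade et al. (2011))**.** *The pairs $(X_n,Y_n)$ form an Enriched Pólya sequence with parameters $\alpha,\mu$ if, for all $n\ge1$ and all Borel sets $A$ and $B$,*

$$
Pr(X_n\in A\mid\mathcal F_{n-1})=\frac{\alpha(A)+\#\{h<n:X_h\in A\}}{\alpha(\mathcal X)+n-1},\tag{5}
$$

$$
Pr(Y_n\in B\mid\mathcal F_{n-1},X_n)=\frac{\mu(B,X_n)+\#\{h<n:X_h=X_n,\ Y_h\in B\}}{\mu(\mathcal Y,X_n)+\#\{h<n:X_h=X_n\}}.\tag{6}
$$

**Remark 2.** The original display of (5) conditions only on the earlier $X$'s. The accompanying urn description, and equation (18) of that paper, also take the $X$-urn to be unaffected by the $Y$-draws. Conditioning on $\mathcal F_{n-1}$ records this explicitly.

The following is Theorem 4 of Wade et al. (2011), together with the existence of the prior.

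**Theorem 3.** *For $\mathcal X,\mathcal Y,\alpha,\mu$ as above, the law $EDP(\alpha,\mu)$ is well defined and directs every Enriched Pólya sequence with parameters $\alpha,\mu$. That is, the sequence is exchangeable, with de Finetti measure $EDP(\alpha,\mu)$.*

The theorem follows from a lemma that adds one level of urns.

**Lemma 1.** *Let $(X_n,Y_n)$ be a sequence in $\mathcal X\times\mathcal Y$ such that*

- *(a) $(X_n)$ is directed by some law $Q$ concentrated on discrete measures;*
- *(b) the conditional law of $X_n$ given $\mathcal F_{n-1}$ depends only on $X_1,\dots,X_{n-1}$;*
- *(c) rule (6) holds.*

*Then $p\mapsto R_p$ is measurable, and the pairs are directed by $\int R_p\,Q(dp)$.*

In outline, both sides of (1) turn out to be integrals of the second product of Section 3, with cells of $\mathcal Y$ in place of points. To obtain the theorem, note that (5) is the special case of (6) in which all the labels are equal. One application of the lemma therefore identifies the de Finetti measure of $(X_n)$, and a second identifies that of the pairs.

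### 4.2 Properties

Wade et al. express the EDP through four conditions on the marginal and the conditionals. The next proposition restates Theorem 3 in those terms. It plays no part in the proof of the theorem.

**Proposition 1.** *Let $\mathbf P$ be distributed according to the de Finetti measure of an Enriched Pólya sequence with parameters $\alpha,\mu$.*

1. *The marginal $\mathbf P_X$ has law $DP(\alpha)$. Given $\mathbf P_X=p$, the conditionals $\mathbf P_{Y|X}(\cdot\mid x)$ at the atoms $x$ of $p$ are independent, with laws $DP(\mu(\cdot,x))$.*
2. *On a suitable probability space, $\mathbf P$ has a version of the conditional, Borel in $x$, such that the measures $\mathbf P_{Y|X}(\cdot\mid x)$, $x\in\mathcal X$, have laws $DP(\mu(\cdot,x))$ and are independent of one another and of $\mathbf P_X$.*

Part 1 holds for every version of the conditional, since all versions agree at the atoms. The discussion surrounding the original theorem speaks of an arbitrary version at all points $x$, but part 2 cannot in general be strengthened in that way. If $\alpha\{x\}=0$, then $\mathbf P_X\{x\}=0$ a.s., and a version may be reset at $x$ to any fixed measure.

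**Remark 3.** To include the ordinary DP as a special case, one allows $\mu(\mathcal Y,x)=0$. A probability kernel $P_0(\cdot\mid x)$ is then specified, $\mathbf G_x$ is the point mass at a draw from it, and the ratio $0/0$ in (6) is read as $P_0(B\mid x)$. With this reading the first and last members of (2) still agree. They equal $P_0(B_1\mid x)$ if $B_1=\dots=B_n$, and zero otherwise. The proofs therefore apply unchanged.

### 4.3 Comparison with different approaches

The proof of Wade et al. (2011) begins with the limit theorem for Pólya sequences, which shows that each urn in use is visited infinitely often. A permutation argument then gives exchangeability. De Finetti's theorem is applied to the pairs and to the draws from the separate urns, and the Blackwell–MacQueen theorem identifies the marginal and the conditionals. Two comparisons of mixtures finally give the independence properties.

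Our argument keeps one idea from that proof, the grouping of observations by their $X$-value, which appears in its equations (16) and (17). Here the grouping is applied to finitely many explicit fractions, and it yields (1) directly. The other steps are no longer needed.

Wade et al. also remark that a sample from the EDP follows the enriched urn. Since predictive rules determine the law of a sequence, a proof of that remark is another route to the theorem. Rigon et al. (2020, Theorem 1 and Remark 1) proceed in this direction for the enriched Pitman–Yor process, with diffuse conditional base measures. As they describe it, their derivation draws on known properties of the Dirichlet and Pitman–Yor processes, and the existence of the prior is established separately, following Ramamoorthi and Sangalli (2006).

We share with this route the strategy of verifying a candidate prior, but we never condition that prior on data. Consequently we need neither conjugacy nor an argument that independence survives sampling at random labels. The one-urn theorem is a case of Lemma 1, and measurability is read off the formula that proves the lemma.

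The ingredients themselves are classical. For the finite moment comparison, see Ghosh and Ramamoorthi (2003), pages 94–95. The equality between the moment measures of the DP and the law of the Pólya sequence goes back to Ferguson (1973) and Blackwell and MacQueen (1973). Last and Picker (2026, Section 2) obtain it from a Mecke-type equation. Our proof of discreteness, through the chance of a new value, follows an idea of Blackwell and MacQueen, and Hjort (2026) lists many other proofs. The contribution here is the reduction of the whole theorem to Lemma 1.

## 5 Example

Roy et al. (2022, Section 4.2) state the urn characterization of a three-level EDP. It takes one more application of Lemma 1.

Add a third coordinate $W_n$, and suppose that (5) and (6) hold with the earlier $W$'s included in $\mathcal F_{n-1}$. Let $W_n$ be drawn by rule (6) with label $(X_n,Y_n)$ and a finite non-null measurable kernel $\gamma(\cdot,x,y)$. Conditions (b) and (c) then hold, with $(X_n,Y_n)$ in the role of $X_n$.

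By Theorem 3, the pairs are directed by $EDP(\alpha,\mu)$. This law is concentrated on discrete measures, because (3) is a countable mixture of Dirichlet Processes, each a.s. discrete. So (a) holds as well. The triples are therefore exchangeable, and their de Finetti measure combines an $EDP(\alpha,\mu)$ marginal with independent $DP(\gamma(\cdot,x,y))$ conditionals. Induction gives any finite number of levels.

## 6 Final remarks

The Dirichlet form of the marginal plays no role in Lemma 1, so any prior on discrete measures can be enriched in the same way. The Dirichlet form of the conditionals is used in one feature of (6): the chance of a cell depends on the earlier $Y$'s only through the cells they occupy. Pitman–Yor urns lack this feature, since they also count distinct values, and the computation does not cover them as it stands.

## Appendix

**Proof of Lemma 1.** Fix Borel sets $A_1,\dots,A_n\subseteq\mathcal X$ and put $A=A_1\times\dots\times A_n$. Let $B_1,\dots,B_n$ be cells of one finite Borel partition of $\mathcal Y$, with repetitions allowed. Define the Borel function

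$$
k(x_1,\dots,x_n)=\prod_{i=1}^n\frac{\mu(B_i,x_i)+\#\{h<i:x_h=x_i,\ B_h=B_i\}}{\mu(\mathcal Y,x_i)+\#\{h<i:x_h=x_i\}}.
$$

*The urn.* Let $q_i$ and $r_i$ be the conditional laws of $X_i$ and $Y_i$ given by (b) and (c), with their dependence on earlier coordinates suppressed. By the chain rule,

$$
Pr(X_i\in A_i,\ Y_i\in B_i,\ i\le n)=\int_{A_1}q_1(dx_1)\int_{B_1}r_1(dy_1)\cdots\int_{A_n}q_n(dx_n)\int_{B_n}r_n(dy_n).
$$

On the domain of integration, $y_h\in B_i$ if and only if $B_h=B_i$. Hence $r_i(B_i)$ is the $i$-th factor of $k$. Neither these factors nor the $q_i$ involve any $y$, so integrating out $y_n,\dots,y_1$ in turn leaves the integral of $k$ over $A$ against the law of $(X_1,\dots,X_n)$. By (a),

$$
Pr(X_i\in A_i,\ Y_i\in B_i,\ i\le n)=\int\Big(\int_Ak\,dp^n\Big)\,Q(dp).\tag{7}
$$

*The prior.* Fix $x_1,\dots,x_n$ and group the indices by the value of $x_i$. Independence between the groups, and (2) within each group, give

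$$
E\prod_{i=1}^n\mathbf G_{x_i}(B_i)=k(x_1,\dots,x_n).\tag{8}
$$

For discrete $p$, multiply (8) by $p\{x_1\}\cdots p\{x_n\}$ and sum over the countably many atoms of $p^n$ in $A$. By (3),

$$
\int\prod_{i=1}^nP(A_i\times B_i)\,R_p(dP)=\int_Ak\,dp^n.\tag{9}
$$

*Comparison.* The right side of (9) is measurable in $p$, and substitution in (7) gives

$$
Pr(X_i\in A_i,\ Y_i\in B_i,\ i\le n)=\int\!\!\int\prod_{i=1}^nP(A_i\times B_i)\,R_p(dP)\,Q(dp).\tag{10}
$$

Arbitrary Borel sets $B_1,\dots,B_n$ are unions of cells of the partition they generate. By additivity in each $B_i$, both (10) and the measurability of its inner integral extend to them.

The functions $P\mapsto\prod_iP(A_i\times B_i)$ are closed under products and generate the $\sigma$-algebra of $\mathcal P(\mathcal X\times\mathcal Y)$. So $p\mapsto R_p$ is measurable, by the monotone class theorem. Since rectangles determine a probability measure on $(\mathcal X\times\mathcal Y)^n$, (10) gives (1) for the law $\int R_p\,Q(dp)$. □

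**Proof of Theorem 3.** Apply Lemma 1 to the pairs $(*,X_n)$ in $\{*\}\times\mathcal X$, with $\alpha$ as the parameter of the only urn. Conditions (a) and (b) are trivial for a constant sequence, and (c) follows from (5). Thus $(X_n)$ is directed by $Q^X=DP(\alpha)$.

For an i.i.d. sample from $p$, the chance that draw $n+1$ differs from all earlier draws is $\int(1-p\{x\})^n\,p(dx)$. This chance is measurable in $p$ and decreases to the non-atomic mass $d(p)$ of $p$. Hence, by (5),

$$
\int d(p)\,Q^X(dp)\le Pr(X_{n+1}\notin\{X_1,\dots,X_n\})\le\frac{\alpha(\mathcal X)}{\alpha(\mathcal X)+n}\longrightarrow0,
$$

so $Q^X$ is concentrated on discrete measures.

Now apply Lemma 1 to the pairs $(X_n,Y_n)$. We have just proved (a), while (b) and (c) follow from (5) and (6). The law (4) is therefore well defined and directs the sequence. □

**Proof of Proposition 1.** By Theorem 3, $\mathbf P$ has law (4). Each $R_p$ is concentrated on measures with marginal $p$. Hence $\mathbf P_X\sim Q^X$, and $R_p$ is the conditional law of $\mathbf P$ given $\mathbf P_X=p$. Part 1 now follows from (3).

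For part 2, let $\Delta$ be the set of Borel maps $g:\mathcal X\to\mathcal P(\mathcal Y)$. A non-empty product-measurable subset of $\mathcal P(\mathcal Y)^{\mathcal X}$ depends on countably many coordinates. It therefore contains a map that is constant off a countable set, and so it meets $\Delta$. Thus $\Delta$ has outer measure one, as observed by Ramamoorthi and Sangalli (2006), and we may take $\mathbf G$ with values in $\Delta$.

Consider the pairs $(p,g)$ with $p$ discrete and $g\in\Delta$. Let $\mathcal A$ be the $\sigma$-algebra generated by the functions

$$
F(p,g)=\prod_{i=1}^n(p_i\otimes g)(A_i\times B_i),
$$

where each $p_i$ is either $p$ or a fixed point mass. This $\sigma$-algebra makes $p\otimes g$, $p$ and every coordinate $g_x$ measurable.

By (8) and additivity, $EF(p,\mathbf G)$ is a finite sum of terms $\int_Ak\,d(p_1\times\dots\times p_n)$, and so is measurable in $p$. By the monotone class theorem, $EF(p,\mathbf G)$ is defined and measurable in $p$ for every bounded $\mathcal A$-measurable $F$. Consequently,

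$$
D\longmapsto\int Pr\big((p,\mathbf G)\in D\big)\,Q^X(dp)
$$

is a probability measure on $\mathcal A$. Under it, $(p,g)$ has law $Q^X\times Q^{Y|X}$ and $p\otimes g$ has law (4). Taking $\mathbf P=p\otimes g$ and $\mathbf P_{Y|X}(\cdot\mid x)=g_x$ proves part 2. □
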